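# The Safe Capacity of a Clique in a Wireless Network Is at Most One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**—Utility-based medium access control (MAC) design often replaces the set of schedulable rates by one linear constraint for each clique of the contention graph. This is sound only if the capacity assigned to a clique is small enough, and any value below 2/3 has been quoted as safe. We study the worst-case safe capacity when two links contend if the transmitter of one lies within a common interference range of the receiver of the other. We prove that no capacity above 1/2 is safe in the plane, and none above $1/m$ in $m$ dimensions, for any positive bound on link length. In the limit of short links, 1/2 is the exact answer when the interference region is a regular hexagon. When the region is a disk, it is within 8% of the achievable value $2\sqrt3-3$. We also prove that checking the clique constraints is NP-hard in the plane, even up to a fixed relative error and with arbitrarily short links.

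**Index Terms**—Wireless network, medium access control (MAC), network utility maximization, contention graph, clique constraints, imperfection ratio.

## I. INTRODUCTION

### A. Motivation

Network utility maximization (NUM) needs a description of the rates that a wireless network can carry. Lee, Chiang and Calderbank [1] compare two descriptions. One is their own model of collisions and persistence probabilities. The other is the deterministic approximation of [2]–[4], which treats each clique of mutually contending links as a shared resource, like a wired link.

They object that the deterministic approximation ignores collisions, and that the capacity of a clique is not known in advance. They grant, citing [3], that a capacity below 2/3 guarantees schedulability. On this view the approximation is at least a sound model of a centrally scheduled network, provided that one third of the capacity is given up.

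This paper asks what the capacity of a clique is in the distance-based model of [1]. We find that the 2/3 rule fails even for a central scheduler, and that half of the capacity may have to be given up. We also find that the resulting constraints cannot be checked efficiently unless P = NP.

### B. Review: Clique Constraints and Graph Imperfection

Let link $l$ have data rate $c_l$, average rate $x_l$ and utility $U_l$. The deterministic approximation with clique capacity $C$ is

$$
\begin{aligned}
&\text{maximize} && \textstyle\sum_l U_l(x_l)\\
&\text{subject to} && \textstyle\sum_{l\in K} x_l/c_l\le C \ \text{ for every clique } K,\qquad \mathbf x\succeq \mathbf 0 .
\end{aligned}\tag{1}
$$

For a given contention graph, the largest $C$ that makes every feasible point schedulable is the reciprocal of the *imperfection ratio* of Gerke and McDiarmid [5]; see also [6], [7]. It equals one exactly for perfect graphs. The figure 2/3 is valid when links contend only by sharing a node, by Shannon's edge-coloring theorem [8], [7].

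For distance-based interference, the usual idealization shrinks each link to a point, which gives a unit disk graph. Gerke and McDiarmid bounded the imperfection ratio of these graphs by $1+2/\sqrt3\approx2.155$. This is the source of the safe capacity 0.46 used in [6].

The largest published examples have ratio tending to 3/2 [9]. Bruhn [10] proved that 3/2 cannot be exceeded when the independence number is two, and [11] gives a recent account of the bounds. The published results thus leave the safe capacity between 0.464 and 2/3. A maximum clique of a unit disk graph can be found in polynomial time [12].

### C. Summary of Results

We keep the transmitter and the receiver of a link distinct, as [1] does, and bound the link length by $\rho$ times the interference range.

- **Upper bound.** For every $\rho\in(0,1)$, no clique capacity above 1/2 is safe in the plane, and none above $1/m$ is safe in $\mathbb R^m$ (Theorem 2). This follows from a general bound in terms of induced forests in the contact graphs of ball packings (Theorem 1).
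- **Tightness.** As $\rho\to0$, the largest safe capacity in the plane tends to exactly 1/2 for hexagonal interference regions. For disks, its limit lies in $[0.464,\,0.5]$ (Theorem 3).
- **Hardness.** For every $\rho\in(0,1)$, it is NP-hard to test the constraints of (1) in the plane, even up to a fixed relative error (Theorem 4).

The upper bound and the hardness result come from one observation. Place two groups of short links about one interference range apart. Two links from different groups can be active together only if two distances both reach the range. To first order, one distance grows exactly as the other shrinks, so the two inequalities combine into an approximate *equation* between the two links. Equations along a tree of groups are easy to satisfy. Equations around a cycle can be made unsatisfiable without creating large cliques.

Three tools are borrowed. The removal of cycles follows Erdős's deletion method [13]. The hardness proof represents complements of twice-subdivided graphs, an approach used for other geometric graphs in [14]. The lower bounds in Theorem 3 adapt the strip argument of [5], [6].

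We do not determine the exact value for disks. Our constructions need links of positive length, so they give no new bound for unit disk graphs.

## II. SYSTEM MODEL AND NOTATION

Nodes are points of $\mathbb R^m$, $m\ge2$, and the interference range is 1. A network is a finite set of links. Link $l$ has a transmitter $Tx_l$ and a receiver $Rx_l$ with $0<|Tx_l-Rx_l|\le\rho$, where $0<\rho<1$. A transmission fails if the transmitter of another active link is at distance less than 1 from its receiver.

As in [1, Sec. IV-A], distinct links $l$ and $l'$ *contend* if

$$\min\{|Tx_l-Rx_{l'}|,\ |Tx_{l'}-Rx_l|\}<1 .$$

Otherwise they are *compatible*. Links that share a node always contend, since $\rho<1$.

Write $Tx_l=z_l+h_l$ and $Rx_l=z_l-h_l$, so that $z_l$ is the midpoint of the link and $|h_l|\le\rho/2$. Then $l$ and $l'$ are compatible if and only if

$$|z_{l'}-z_l\pm(h_l+h_{l'})|\ge1\quad\text{for both signs.}\tag{2}$$

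The contention graph has the links as vertices and the contending pairs as edges. We write $N$ for its number of vertices, $\omega$ for the size of a largest clique, and $\alpha$ for the size of a largest independent set.

The *load* of link $l$ is $y_l=x_l/c_l$. A load vector is *schedulable* if it is a convex combination of indicator vectors of independent sets. The links that succeed at any one time form an independent set. Hence every protocol, whether random-access or centrally scheduled, delivers a schedulable load vector.

A capacity $C$ is *safe* if, in every network with links of length at most $\rho$, every nonnegative load vector with at most $C$ on each clique is schedulable. Let $C_m(\rho)$ be the supremum of the safe capacities. It is nonincreasing in $\rho$.

The uniform load $y_l=C/\omega$ satisfies all clique constraints, and a schedulable vector has total load at most $\alpha$. Every network therefore gives the bound

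$$C_m(\rho)\le \frac{\alpha\,\omega}{N}.\tag{3}$$

We also consider hexagonal interference regions in the plane. Let $e_1=(0,1)$, $e_2=(\sqrt3/2,-1/2)$ and $e_3=(-\sqrt3/2,-1/2)$. For $z=(s,t)$, define

$$\|z\|=\max_i|\langle z,e_i\rangle|=\max\Big\{|t|,\ \tfrac12\big(\sqrt3|s|+|t|\big)\Big\}.$$

The unit ball of this norm is a regular hexagon, and $\frac{\sqrt3}{2}|z|\le\|z\|\le|z|$. We write $C_{\rm hex}(\rho)$ for the supremum of the safe capacities when link lengths and interference distances are measured by $\|\cdot\|$. Statements (2) and (3) carry over.

## III. UPPER BOUNDS ON THE CAPACITY OF A CLIQUE

In this section we build networks in which the right side of (3) is small. We first reduce the geometry to a comparison of numbers, then choose the links at random, and finally choose where to put them.

### A. Short Links at Touching Sites

A *packing* is a finite set $X\subset\mathbb R^m$ of *sites* at mutual distances at least 1. Its *contact graph* $H$ joins the sites at distance exactly 1.

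Each link will have a site $u$ and a nonzero *label* $g\in\mathbb R^m$. For each neighbor $w$ of $u$ in $H$, the *coordinate of the link toward $w$* is

$$\xi_{uw}(g)=\langle g,\,w-u\rangle .$$

Given $\delta>0$ and $\varepsilon>0$, we realize the link by setting

$$z=(1+\varepsilon\delta)\,u,\qquad h=\varepsilon g .\tag{4}$$

**Lemma 1:** Fix $\delta>0$ and finitely many labels at each site. Suppose that $|\xi_{uw}(g)-\xi_{wu}(g')|\ne\delta$ for every edge $uw$ of $H$ and all labels $g$ at $u$ and $g'$ at $w$. For all sufficiently small $\varepsilon$, the links (4) have length at most $\rho$, and:

(a) links at the same site contend;

(b) links at distinct sites that are not in contact are compatible;

(c) links with labels $g,g'$ at sites $u,w$ in contact are compatible if and only if $|\xi_{uw}(g)-\xi_{wu}(g')|<\delta$.

*Proof:* As $\varepsilon\to0$, link lengths tend to zero and both distances in (2) tend to the distance between the sites. This proves the length bound, (a) and (b).

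For (c), put $e=w-u$ and $D=\xi_{uw}(g)-\xi_{wu}(g')=\langle g+g',e\rangle$. The squares of the two distances in (2) are

$$\big|e+\varepsilon(\delta e\pm(g+g'))\big|^2=1+2\varepsilon(\delta\pm D)+\varepsilon^2\,|\delta e\pm(g+g')|^2.\tag{5}$$

If $|D|<\delta$, both exceed 1. If $|D|>\delta$, one of them is below 1 for small $\varepsilon$. There are only finitely many pairs, so one $\varepsilon$ serves for all. ■

### B. Random Labels

Fix a packing with $n$ sites and a number $\eta\in(0,1)$. Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^m$. Choose $B>0$ with $\gamma\{|g|>B\}\le\eta/(2n)$, and put

$$\Lambda=(m+1)^3B/\eta^2,\qquad \delta=\Lambda/k .$$

Here $k$ is a large integer, and $B$ and $\Lambda$ do not depend on it.

At each site, draw $k$ labels from $\gamma$, all independently. The hypothesis of Lemma 1 holds almost surely. We choose $\varepsilon$ after the labels, so the contention graph is the one described by (a)–(c).

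A *compatible cycle* consists of a cycle $u_1,\dots,u_r$ of $H$, with $r\ge3$, and one link at each $u_j$, such that cyclically consecutive links are compatible.

**Lemma 2:** The expected number of compatible cycles is at most a constant $A$ that does not depend on $k$.

*Proof:* Fix a cycle of $H$ and one link at each of its sites, with labels $g_1,\dots,g_r$. Read indices modulo $r$, and put

$$d_j=u_{j+1}-u_j,\qquad \zeta_j=\langle g_j+g_{j+1},d_j\rangle .$$

These links form a compatible cycle exactly when $|\zeta_j|<\delta$ for all $j$.

We claim that the Gaussian vector $(\zeta_1,\dots,\zeta_r)$ is nondegenerate. Suppose that $\sum_j a_j\zeta_j$ vanishes identically. The coefficient of $g_j$ gives

$$a_{j-1}d_{j-1}+a_jd_j=0\quad\text{for every }j.$$

The $d_j$ are unit vectors, so all $|a_j|$ are equal. If they are nonzero, then $d_j=\pm d_{j-1}$ for every $j$. The minus sign is impossible because $u_{j+1}\ne u_{j-1}$. Thus all $d_j$ are equal, which contradicts $\sum_jd_j=0$. This proves the claim.

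The vector therefore has a density bounded by a constant $b$ that depends only on the cycle. The chosen links form a compatible cycle with probability at most $b(2\delta)^r$. There are $k^r$ choices of links, so this cycle of $H$ contributes at most $b(2\Lambda)^r$ to the expectation. Summing over the finitely many cycles of $H$ gives $A$. ■

Links at touching sites almost always contend, so one might expect a clique to contain most of the links from several sites. The next lemma shows that a clique is barely larger than one site.

**Lemma 3:** With probability tending to one as $k\to\infty$, we have $\omega\le(1+2\eta)k$.

*Proof:* Call a link *long* if its label has $|g|>B$. By the law of large numbers, with probability tending to one there are at most $\eta k$ long links. It remains to bound the number of other links in a clique by $(1+\eta)k$.

By Lemma 1(b), the sites used by a clique of links form a clique $Q$ of $H$. They are the vertices of a regular simplex with unit edges, so $|Q|\le m+1$. Fix such a set $Q$.

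*Step 1: Describing cliques by assignments.* A *bin* is an interval $[j\delta,(j+1)\delta)$, $j\in\mathbb Z$, that meets $[-B,B]$. There are at most $2B/\delta+2$ bins. An *assignment* $\phi$ chooses, for every pair $\{u,w\}\subseteq Q$ and every bin, an *owner* in $\{u,w\}$. The number of assignments is at most

$$2^{(m+1)^2(B/\delta+1)}=2^{(m+1)^2}\,2^{\eta^2k/(m+1)}.\tag{6}$$

Let $S_u(\phi)$ be the set of labels $g$ such that, for every $w\in Q\setminus\{u\}$, the coordinate $\xi_{uw}(g)$ lies in a bin that $u$ owns for the pair $\{u,w\}$.

Let $K$ be a clique of links on the sites $Q$, none of them long. Suppose that a link at $u$ and a link at $w$ have their coordinates toward each other in the same bin. They are then compatible by Lemma 1(c), so they cannot both be in $K$.

Thus, for each pair of sites, $K$ uses each bin from at most one side. Give the bin to that side, and assign unused bins arbitrarily. For the resulting $\phi$, every link of $K$ at site $u$ has its label in $S_u(\phi)$.

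*Step 2: The expected size for one assignment.* We show that, for every $\phi$,

$$\sum_{u\in Q}\gamma\big(S_u(\phi)\big)\le1.\tag{7}$$

Take independent standard normal variables $(s_u)_{u\in Q}$, and put

$$\sigma_{uw}=\sigma_{wu}=(s_u+s_w)/\sqrt2 .$$

For fixed $u$, the vector $(\sigma_{uw})_{w\ne u}$ is centered Gaussian, with variances 1 and covariances 1/2. The vector $(\xi_{uw}(g))_{w\ne u}$, with $g\sim\gamma$, has the same distribution. Indeed, $\langle w-u,w'-u\rangle=1/2$ for distinct vertices $u,w,w'$ of a regular unit simplex.

Hence $\gamma(S_u(\phi))$ is the probability of the event $E_u$ that, for every $w\ne u$, the variable $\sigma_{uw}$ lies in a bin that $u$ owns for $\{u,w\}$. The events $E_u$ and $E_w$ are disjoint, since the bin containing $\sigma_{uw}$ has only one owner. This proves (7).

*Step 3: Concentration.* Let $Z_\phi$ count, over all $u\in Q$, the links at $u$ whose labels lie in $S_u(\phi)$. It is a sum of at most $(m+1)k$ independent indicators, and its mean is at most $k$ by (7). Hoeffding's inequality [15] gives

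$$\Pr\{Z_\phi>(1+\eta)k\}\le e^{-2\eta^2k/(m+1)}.$$

The product of this bound with (6) tends to zero, and the number of sets $Q$ does not depend on $k$. With probability tending to one, therefore, $Z_\phi\le(1+\eta)k$ for all $Q$ and $\phi$. Step 1 completes the proof. ■

We can now state the general bound.

**Theorem 1:** Let $X\subset\mathbb R^m$ be a packing with $n$ sites, and let $f$ be the largest number of sites that induce a forest in its contact graph. For all $\rho,\eta\in(0,1)$ and all sufficiently large $k$, there is a network with links of length at most $\rho$ such that

$$N\ge(1-\eta)nk,\qquad \omega\le(1+2\eta)k,\qquad \alpha\le f .$$

Consequently, $C_m(\rho)\le f/n$.

*Proof:* By Lemma 2 and Markov's inequality, with probability at least 1/2 there are at most $2A$ compatible cycles. For large $k$, Lemma 3 then gives a choice of labels for which this holds and $\omega\le(1+2\eta)k$. Realize these labels by Lemma 1.

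Delete one link from each compatible cycle. At least $nk-2A\ge(1-\eta)nk$ links remain when $k$ is large, and $\omega$ does not increase.

An independent set of the remaining links has at most one link at each site, by Lemma 1(a). Its sites contain no cycle of $H$, since the links on such a cycle would form a compatible cycle. Hence $\alpha\le f$.

By (3), $C_m(\rho)\le (1+2\eta)f/((1-\eta)n)$. Let $\eta\to0$. ■

### C. Choice of the Packing

We use a piece of the root lattice $A_m$. This is the triangular lattice for $m=2$ and the face-centered cubic lattice for $m=3$.

**Lemma 4:** For every integer $M\ge1$, there is a packing in $\mathbb R^m$ with $n=M^m$ and $f\le(M+1)^m/m$.

*Proof:* Let $b_1,\dots,b_{m+1}$ be the standard basis of $\mathbb R^{m+1}$. Consider the integer vectors with coordinate sum zero, with all distances divided by $\sqrt2$. They lie in an $m$-dimensional space, at mutual distances at least 1. Two of them are in contact exactly when their difference is $b_i-b_j$ for some $i\neq j$. Let $X$ consist of those whose first $m$ coordinates lie in $\{1,\dots,M\}$.

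For each integer vector $a$ with coordinate sum $-1$ or $+1$, define a *cell* by

$$T_a=\{a+b_i:1\le i\le m+1\}\quad\text{or}\quad T_a=\{a-b_i:1\le i\le m+1\},$$

respectively. The points of a cell are pairwise in contact. We use three counts:

- Each lattice point $z$ lies in $2(m+1)$ cells, given by $a=z\pm b_i$.
- Each contact $\{z,z+b_i-b_j\}$ lies in two cells, given by $a=z-b_j$ and $a=z+b_i$.
- At most $2(M+1)^m$ cells meet $X$.

Let $F\subseteq X$ induce a forest. A cell contains at most two sites of $F$, and if it contains two, it contains an edge of the forest. So the number of sites of $F$ in a cell is at most one plus the number of forest edges in it. The forest has at most $|F|$ edges. Summing over the cells that meet $X$ gives

$$2(m+1)|F|\le2(M+1)^m+2|F|.$$

Hence $|F|\le(M+1)^m/m$. ■

**Theorem 2:** For every $m\ge2$ and $\rho\in(0,1)$,

$$C_m(\rho)\le\frac1m\qquad\text{and}\qquad C_{\rm hex}(\rho)\le\frac12 .$$

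*Proof:* The first bound follows from Theorem 1 and Lemma 4 by letting $M\to\infty$.

For the second, take $m=2$ and rotate the lattice so that its shortest vectors are $\pm e_1,\pm e_2,\pm e_3$. Every other nonzero lattice vector has Euclidean length at least $\sqrt3$, and hence hexagonal norm at least 3/2.

Near a shortest vector $e$, we have $\|z\|=\langle z,e\rangle$. The two distances in the proof of Lemma 1(c) therefore equal $1+\varepsilon(\delta\pm D)$ for small $\varepsilon$. Thus Lemma 1 holds for the hexagonal norm on this packing. The contention graphs are the same as before, and so is the bound. ■

The failure also affects the point that NUM selects.

**Corollary 1:** For every $C>1/2$ and $\rho\in(0,1)$, there is a planar network with $c_l=1$ and links of length at most $\rho$ that has the following property. If all links have the same strictly increasing concave utility $U$, then no optimal solution of (1) is schedulable.

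*Proof:* By Theorem 1 and Lemma 4, choose a network with $\alpha/N<C/\omega$. The uniform rate $C/\omega$ is feasible for (1), so the optimal value is at least $N\,U(C/\omega)$. By Jensen's inequality, every schedulable vector has utility at most $N\,U(\alpha/N)$, which is smaller. ■

*Remark 1:* Adding valid constraints that each involve a bounded number of links does not help. In our networks $\omega\ge N/n$ tends to infinity with $k$. For fixed $s$ and large $k$, any $s$ links have total load at most 1 under the uniform vector, and can be served by time division. That vector therefore satisfies every valid inequality supported on at most $s$ links.

*Remark 2:* In the plane, no packing improves the bound that Theorem 1 gives. A vertex of the convex hull of a packing has at most three contacts. Remove such sites one at a time, and restore them in reverse order. Put each site in one of two classes in which it has at most one neighbor. Both classes induce forests, so $f\ge n/2$.

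## IV. ACHIEVABLE CAPACITY

### A. Scheduling in Strips

We now show how little room Theorem 2 leaves for short links. We use two standard facts. The complement of the comparability graph of a partial order is perfect [16]. In a perfect graph, every nonnegative vector with load at most 1 on each clique is schedulable [17].

**Lemma 5:** Consider planar networks under either norm. Suppose that, among links whose midpoints lie in any horizontal strip of width $w>0$, the relation "compatible with, and strictly to the left of" is transitive and orders every compatible pair. Then the capacity $C=w/(w+1+\rho)$ is safe.

*Proof:* Take horizontal strips of width $w$, separated by gaps of width $1+\rho$, with a uniformly random vertical offset. Select the links whose midpoints lie in a strip. Each link is selected with probability $C$.

Links in different strips are compatible by (2), since $h_l+h_{l'}$ has norm at most $\rho$. Within a strip, the contention graph is the complement of a comparability graph. Hence the selected links induce a perfect graph.

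Let $\mathbf y$ have load at most $C$ on each clique. The vector that equals $\mathbf y/C$ on the selected links and zero elsewhere is schedulable. Its expectation is $\mathbf y$, so $\mathbf y$ is schedulable. ■

**Theorem 3:** We have

$$C_2(\rho)\ge\Bigg(1+2\sqrt{\frac{1+\rho}{3-5\rho}}\Bigg)^{-1}\quad\text{for }0<\rho<\tfrac35,$$

$$C_{\rm hex}(\rho)\ge\frac{1-3\rho}{2-2\rho}\quad\text{for }0<\rho<\tfrac13 .$$

Consequently,

$$\lim_{\rho\downarrow0}C_{\rm hex}(\rho)=\frac12,\qquad 2\sqrt3-3\le\lim_{\rho\downarrow0}C_2(\rho)\le\frac12 .$$

*Proof:* Write $(s,t)$ for the difference between the midpoints of two links in a strip of width $w$, so that $|t|\le w$. Under either norm, the links are compatible if $(s,t)$ has norm at least $1+\rho$.

For disks, take $w=\frac12\sqrt{(1+\rho)(3-5\rho)}$. If the links are compatible, adding the squares of the two inequalities in (2) gives $s^2+t^2\ge1-\rho^2$. Hence

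$$s^2\ge1-\rho^2-w^2=(1+\rho)^2/4 .$$

Every compatible pair is thus ordered from left to right. Two successive steps to the right give a horizontal separation of at least $1+\rho$, which proves transitivity.

For hexagons, take $w=1-3\rho$. Compatible links satisfy $\|(s,t)\|\ge1-\rho$. Since $|t|\le w<1-\rho$, this forces

$$\sqrt3\,|s|\ge2(1-\rho)-w=1+\rho .$$

After two successive steps to the right, the midpoints differ by a vector of norm at least $1+\rho$. The relation is again transitive.

Lemma 5 gives both lower bounds. The limits exist by monotonicity, and Theorem 2 supplies the upper bounds. ■

### B. Numerical Examples

Table I evaluates the bounds. Its entries come from Theorems 2 and 3, with the lower bounds rounded down.

**TABLE I. Bounds on the largest safe clique capacity in the plane**

| $\rho$ | $\to0$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|---|---|
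| Lower bound, disk | 0.464 | 0.460 | 0.447 | 0.429 | 0.371 | 0.224 |
| Lower bound, hexagon | 0.5 | 0.489 | 0.447 | 0.388 | 0.166 | – |
| Upper bound, both | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

A small area is enough to violate the 2/3 rule. With $m=2$ and $M=7$, Lemma 4 gives $f/n\le32/49<2/3$. On larger patches, problem (1) with $C=2/3$ admits a total load approaching at least $4/3$ times what any protocol can deliver. With $C=1$, the factor is 2.

## V. COMPLEXITY OF THE CLIQUE CONSTRAINTS

Lemma 1 also lets us encode an arbitrary graph at just three sites. We use the following result: for some $\theta_0>0$, it is NP-hard to estimate the independence number of a cubic graph within relative error $\theta_0$ [18].

**Theorem 4:** There is a constant $\theta>0$ such that the following holds for every fixed $\rho\in(0,1)$ and rational $C>0$. Consider planar networks with rational coordinates and links of length at most $\rho$, all within a disk of radius 1.

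(i) It is NP-hard to estimate $\omega$ within relative error $\theta$.

(ii) Unless P = NP, no polynomial-time test accepts every rational load vector that has at most $C$ on each clique and rejects every one that has more than $(1+\theta)C$ on some clique.

*Proof:* Let $J$ be a cubic graph with vertices $1,\dots,\nu$ and edges $1,\dots,\mu$, where $\mu=3\nu/2$. Denote the endpoints of edge $j$ by $p(j)$ and $q(j)$.

Take three sites $u,v,w$ at the corners of a unit equilateral triangle, and put $\delta=1/2$. The two edge directions at a site are linearly independent, so we may prescribe both coordinates of a label. Create the following links:

- for each vertex $i$, a link $a_i$ at $u$ with $\xi_{uv}=\xi_{uw}=i$;
- for each edge $j$, a link $b_j$ at $v$ with $\xi_{vu}=p(j)$ and $\xi_{vw}=j$;
- for each edge $j$, a link $b'_j$ at $w$ with $\xi_{wv}=j$ and $\xi_{wu}=q(j)$.

All coordinates are integers. By Lemma 1, links at different sites are compatible exactly when their coordinates toward each other are equal. The compatible pairs are therefore

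$$\{a_{p(j)},b_j\},\qquad\{b_j,b'_j\},\qquad\{b'_j,a_{q(j)}\},\qquad j=1,\dots,\mu .$$

The Appendix shows that this network can be realized with rational coordinates in polynomial time.

The complement of the contention graph is $J$ with every edge subdivided twice. Subdividing an edge twice raises the independence number by exactly one [19]. Hence

$$\omega=\alpha(J)+\mu .$$

A cubic graph has $\alpha(J)\ge\nu/4$, so $\omega\le7\alpha(J)$. An estimate of $\omega$ with relative error $\theta=\theta_0/7$ thus gives an estimate of $\alpha(J)$ with relative error $\theta_0$. This proves (i).

For (ii), apply the supposed test to the uniform loads $C/t$ for $t=1,\dots,N$. The least accepted $t$ lies between $\omega/(1+\theta)$ and $\omega$. By (i), this implies P = NP. ■

*Remark 3:* In these networks an independent set has at most three links. Exact schedulability is therefore a linear program of polynomial size. The clique approximation is NP-hard to check on instances where the constraint that it approximates is easy.

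## VI. CONCLUSION AND FUTURE WORK

We have bounded the worst-case capacity of a clique in the transmitter–receiver interference model with a common range. In the plane it is at most 1/2 for every positive bound on link length, so the 2/3 rule does not guarantee schedulability. As links become short, 1/2 is exact for hexagonal interference regions and within 8% of the truth for disks. The clique constraints are also NP-hard to check, even approximately.

These results strengthen the objections of [1] to the deterministic approximation. Its difficulties remain when collisions are removed and a central scheduler is supplied.

The main open question is whether $\lim_{\rho\downarrow0}C_2(\rho)=1/2$. By Remark 2, a smaller value would need a construction outside Theorem 1. The gap between the bounds is wider when link lengths are comparable to the interference range, and that case also remains open.

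## APPENDIX

We give explicit parameters for the network in Theorem 4. A label with coordinates $a,b\in[1,\mu]$ along two unit directions at $60^\circ$ satisfies

$$|g|^2=\tfrac43(a^2-ab+b^2),$$

so $1\le|g|\le2\mu$. Place the center of the triangle at the origin, and take

$$\varepsilon=\min\Big\{\frac1{50\mu^2},\ \frac{\rho}{8\mu}\Big\}.$$

In (5), $\delta=1/2$ and $D$ is an integer. The first-order term is therefore at least $\varepsilon$ or at most $-\varepsilon$. The last term is at most $25\mu^2\varepsilon^2\le\varepsilon/2$. Every squared distance in (5) thus differs from 1 by at least $\varepsilon/2$, on the side predicted by Lemma 1.

Link lengths lie between $2\varepsilon$ and $\rho/2$. Nodes at the same site are within $\rho/2$ of one another, and all nodes are within distance 0.7 of the origin.

Move each node by at most $\varepsilon/100$ to a rational point with $O(\log(1/\varepsilon))$ bits. Each distance changes by at most $\varepsilon/50$, and each squared distance by less than $\varepsilon/4$. The contention graph is unchanged, link lengths remain in $(0,\rho]$, and all nodes remain in the unit disk.
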